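\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{model}{Model}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Fundamental Limits of Statistical Rounding Errors for One-Pass Random Inner Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Statistical rounding error analysis predicts that the mean square error of a random inner product of length $n$ grows like $n^3$ when the products have nonzero mean, and like $n^2$ otherwise. We determine how far both laws can be improved by any algorithm that reads i.i.d.\ inputs once, knows the loop index, and retains $b$ bits between steps. The number format and the rounding rule are arbitrary. For an unknown distribution with a bounded exponential moment, and for $(1/2+\varepsilon)\log_2 n\le b\le n$ with $n$ large, the minimax error is of order $n^2 4^{-b}\,b\ln(1+n/b)$. Thus the cubic growth can be removed without knowing the mean, at the cost of an unavoidable factor $b\ln(1+n/b)$. For a known distribution whose products have a density, variance $v$ and a finite third moment, the least error is asymptotic to $(\sqrt3\pi/4)\,v\,n^2 4^{-b}$ whenever $n\to\infty$ and $4^b/n\to\infty$. Neither result assumes a probabilistic model of the rounding errors.
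\end{abstract}

\begin{IEEEkeywords}
Finite word length, Inner products, Minimax lower bounds, Quantization, Rounding error analysis
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} accuracy of a long inner product is limited mainly by the register in which it is accumulated. With unit roundoff $u$, the classical backward error bound is of order $nu$ \cite{higham}. Treating the rounding errors as random variables reduces it to order $\sqrt n\,u$ \cite{hm19,iz}, and further when the data are random with zero mean \cite{hm20}.

Fang and Chen \cite{fc} replaced such bounds by a formula for the mean square error (MSE). Suppose that the products $x_ky_k$ have mean $\mu$ and variance $v$. Under their model of independent relative errors, the error $\Delta s$ in the left-to-right evaluation of $s={\bf x}^T{\bf y}$ satisfies \cite[Theorem 1]{fc}
\begin{equation}\label{eq:fc}
\E(\Delta s^2)\approx \frac{v+\mu^2}{12}\,n^2u^2+\frac{\mu^2}{18}\,n^3u^2 .
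\end{equation}
Following \cite{hm20}, they suggest centering the inputs to remove the cubic term. This requires the mean to be known, or to be estimated and stored. Sao et al.\ \cite{sao} optimized the order of summation under a similar model. Blocked and pairwise orders improve on \eqref{eq:fc}, but they keep several partial sums in storage. These results leave open what accuracy is possible when every stored bit is counted.

Related questions have been studied in information theory, where a sum is passed along a chain of rate-limited links \cite{cuff,misra}. Yang, Grover and Kar \cite{ygk} showed that the distortions of successive links add exactly. They obtained bounds for block coding of known Gaussian sources, which become tight as the total distortion tends to zero. In the streaming literature, $\Omega(\log n)$ bits are known to be necessary for approximating the majority of $n$ random bits \cite{bgw,bgz}. Wu, Wang and Deng \cite{wwd} recently showed that $M$ states allow a bounded Gaussian mean to be estimated, at fixed confidence, with optimal squared error of order $1/n+1/M^2$. Their target is the population mean. Rounding error analysis concerns the realized sum, which must be computed much more accurately than its statistical fluctuation.

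In this paper, we find the limits of both terms of \eqref{eq:fc} for one-pass algorithms with $b$ bits of state. The contributions are the following.
\begin{itemize}
\item \textbf{A construction that removes the cubic growth.} For products with a bounded exponential moment and $(1/2+\varepsilon)\log_2n\le b\le n$, we give an accumulator with MSE $\mathcal O(n^24^{-b}\,b\ln(1+n/b))$ that knows neither the distribution nor its mean. It discards the \emph{leading} digits of the running sum and recovers them from the inputs that arrive later.
\item \textbf{A matching lower bound.} In the same range, no accumulator does better by more than a factor depending on $\varepsilon$, even for sums of Gaussian numbers with unknown mean. Both extra factors, $b$ and $\ln(1+n/b)$, are necessary.
\item \textbf{The sharp constant of the quadratic term.} For known products with a density and a finite third moment, the least MSE is asymptotic to $(\sqrt3\pi/4)vn^24^{-b}$ as $n\to\infty$ and $4^b/n\to\infty$. The accumulator may be biased, and its MSE need not tend to zero.
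\end{itemize}

{Organization:} Section \ref{sec:model} defines the model. Sections \ref{sec:unknown} and \ref{sec:known} treat unknown and known distributions. Section \ref{sec:disc} compares the results with \eqref{eq:fc}, and Section \ref{sec:con} concludes. The main proofs are in the appendices.

{Notation:} We write $z_k=x_ky_k$, $S_k=z_1+\dots+z_k$, $s=S_n$, $\mu=\E z_1$, $v=\mathbb V(z_1)$ and $M=2^b$. Convolution is denoted by $*$, and $f^{*m}$ is an $m$-fold convolution. The symbol $|E|$ denotes cardinality or Lebesgue measure. The positive constants $c$ and $C$ may change from line to line.

\section{Finite-Word-Length Accumulator Model}\label{sec:model}
As in \cite{fc}, ${\bf x}$ and ${\bf y}$ are independent random vectors, each with i.i.d.\ entries. We denote the distribution of $(x_1,y_1)$ by $P$.

\begin{model}[$b$-bit accumulator]\label{model}
A $b$-bit accumulator has states $a_k\in\{1,\dots,M\}$, with $a_0$ fixed, and computes
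\[
a_k=F_k(a_{k-1},x_k,y_k,\omega)\quad(1\le k\le n),\qquad \hat s=G(a_n,\omega).
\]
Here $F_k$ and $G$ are arbitrary measurable maps, which may depend on $n$ and $b$, and $\omega$ is a source of randomness independent of the data. The error is $\Delta s=\hat s-s$.
\end{model}

Model \ref{model} contains recursive summation in every fixed-point, floating-point or logarithmic format, with deterministic or stochastic rounding. It also contains one-pass compensated, blocked and pairwise summation, with $b$ the total length of the stored words. It excludes a second pass over the data and a data-dependent reading order.

\begin{definition}[Optimal errors]
Let $\mathcal P$ be the class of distributions with $\E e^{|z_1|/4}\le2$. With infima over all $b$-bit accumulators, define
\[
D_P(n,b)=\inf\,\E_P(\Delta s^2),\qquad
D^\star(n,b)=\inf\,\sup_{P\in\mathcal P}\E_P(\Delta s^2).
\]
\end{definition}

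If $|x|\le1$, or if $x\sim\mathcal N(\mu,1)$ with $|\mu|\le1$, then $\E e^{x^2/8}\le\sqrt2$. Since $|xy|\le(x^2+y^2)/2$, the class $\mathcal P$ contains every independent pair of such variables. In particular, it contains the four input distributions of the inner product experiments in \cite{fc}.

Both lower bounds start from the distortion accumulation identity of \cite[Theorem 1]{ygk}. We include its short proof.

\begin{lemma}[Accumulation of errors]\label{lem:acc}
Fix $P$ with finite $v$ and a deterministic accumulator. Put
\[
Z_k=\E(S_k\mid a_k),\qquad Y_k=Z_{k-1}+z_k,\qquad q_k=\E(Y_k-Z_k)^2 .
\]
Then $Y_k=\E(S_k\mid a_{k-1},x_k,y_k)$, $Z_k=\E(Y_k\mid a_k)$, and $\E(S_k-Z_k)^2=q_1+\dots+q_k$. In particular, $\E(\Delta s^2)\ge\sum_{k=1}^nq_k$, with equality if $\hat s=Z_n$.
\end{lemma}
\begin{IEEEproof}
The first identity follows from independence. The second holds because $a_k$ is a function of $(a_{k-1},x_k,y_k)$. Hence $Y_k-Z_k$ is orthogonal to $S_k-Y_k=S_{k-1}-Z_{k-1}$, and induction gives the third. Finally, $Z_n$ is the best mean square estimate of $s$ from $a_n$.
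\end{IEEEproof}

\section{General Limits for Unknown Distributions}\label{sec:unknown}
We first record two tools for the construction.

\begin{lemma}[Bernstein and Azuma inequalities \cite{versh,azuma}]\label{lem:conc}
Let $X$ be either $S_k-k\mu$ with $P\in\mathcal P$, or a sum of $k$ martingale differences bounded by $1$. There is an absolute constant $c>0$ such that
\[
\Prob(|X|\ge d)\le2\exp\left(-c\min(d^2/k,\,d)\right)\qquad(d>0).
\]
\end{lemma}

\begin{lemma}[Recovery of one leading bit]\label{lem:lift}
Let $\Pi,L,\tau>0$ and $Q=2\Pi L/\tau$. If $|B-LR/\tau|<Q/4$, then $R\bmod\Pi$ and $B\bmod Q$ determine $R\bmod2\Pi$.
\end{lemma}
\begin{IEEEproof}
The number $\tau B/L$ is known modulo $2\Pi$, and its distance from $R$ is less than $\Pi/2$. The two candidates for $R\bmod 2\Pi$ are $\Pi$ apart, so the nearer one is correct.
\end{IEEEproof}

Lemma \ref{lem:lift} is the step used in Kitaev's phase estimation \cite{kitaev}. Modular counters are combined with such steps for mean estimation in \cite{wwd}, and predictable leading digits are discarded in modulo analog-to-digital conversion \cite{modadc}. For our purpose, the measurement $B$ must be obtained while almost all of the memory holds the running sum. We read $B$ from the accumulator itself, using two additional bits.

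\subsection{Limits for Inner Products}
\begin{theorem}[Minimax error]\label{thm:minimax}
For every $\varepsilon\in(0,1/2]$ there are $c_\varepsilon>0$ and $n_\varepsilon$ with the following property. If $n\ge n_\varepsilon$ and $(1/2+\varepsilon)\log_2n\le b\le n$, then
\begin{equation}\label{eq:main}
c_\varepsilon T\le D^\star(n,b)\le C\,T,\qquad T=\frac{n^2}{4^{b}}\,b\ln\left(1+\frac nb\right),
\end{equation}
where $C$ is an absolute constant. The lower bound already holds for the average MSE over the distributions
\begin{equation}\label{eq:prior}
x_k\sim\mathcal N(\mu_l,1),\quad y_k=1,\qquad \mu_l=5l/\sqrt n,\quad 1\le l\le\lfloor\sqrt n/5\rfloor .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:A} for the upper bound and Appendix \ref{app:B} for the lower bound.
\end{IEEEproof}

The form of $T$ has a simple explanation. Suppose that $j\ge b$ products are still unread. They will reveal $\mu$ to within $\mathcal O(\sqrt{b/j})$, except with probability exponentially small in $b$. They will therefore reveal the present partial sum to within $\mathcal O(n\sqrt{b/j})$, and it suffices to store that sum modulo a number of this size. The grid spacing is then about $n2^{-b}\sqrt{b/j}$, and the squared spacings add up to order $T$. The lower bound shows that states cannot be reused more often than this. If two means share their states and the unread products cannot distinguish them, the resulting confusion costs more than $T$.

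Within the range of Theorem \ref{thm:minimax}, the order $n^34^{-b}$ is thus optimal only when $n=\mathcal O(b)$. The theorem also gives the necessary word length up to an additive constant.

\begin{corollary}[Word length]\label{cor:word}
The least $b$ for which $D^\star(n,b)\le1$ is $\log_2n+\log_2\log_2n+\mathcal O(1)$.
\end{corollary}
\begin{IEEEproof}
If $b=\log_2n+\log_2\log_2n+\beta$ with $\beta$ bounded, then $T=(\ln2+o(1))4^{-\beta}$. Apply Theorem \ref{thm:minimax} with $\varepsilon=1/4$, and note that $D^\star$ is nonincreasing in $b$.
\end{IEEEproof}

\subsection{Limits for Matrix-Vector and Matrix-Matrix Products}
\begin{corollary}[Matrix products]
Let ${\bf A}\in\mathbb R^{m\times n}$ and ${\bf B}\in\mathbb R^{n\times p}$ be independent, with i.i.d.\ entries distributed as $x_1$ and $y_1$, respectively. Suppose that each entry of ${\bf C}={\bf AB}$ is computed by a separate $b$-bit accumulator that reads only its own row and column. Under the hypotheses of Theorem \ref{thm:minimax}, the minimax value of $\E\|\Delta{\bf C}\|_F^2$ over $\mathcal P$ lies between $c_\varepsilon mpT$ and $CmpT$.
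\end{corollary}
\begin{IEEEproof}
Apply Theorem \ref{thm:minimax} to each entry. The lower bounds add because they all hold for the same average over \eqref{eq:prior}.
\end{IEEEproof}

\section{Specific Limits for Known Distributions}\label{sec:known}
When $P$ is known, the mean can be subtracted at no cost, and only the quadratic term of \eqref{eq:fc} remains. To find its optimal constant, we use two published results and an elementary inequality.

\begin{lemma}[Pierce's lemma, in the form of \cite{lp}]\label{lem:pierce}
For every $p>2$ there is $C_p$ such that, for every real random variable $X$ and every integer $M\ge1$, some set $\mathcal C$ of at most $M$ points satisfies $\E\operatorname{dist}(X,\mathcal C)^2\le C_p(\E|X|^p)^{2/p}M^{-2}$.
\end{lemma}

\begin{lemma}[Prokhorov's local limit theorem \cite{prok}]\label{lem:prok}
If $f$ is a probability density with mean $0$ and variance $1$, then the $L^1$ distance between $f^{*N}$ and the $\mathcal N(0,N)$ density tends to $0$ as $N\to\infty$.
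\end{lemma}

\begin{lemma}[Cost of curvature]\label{lem:curv}
Let $\phi\ge0$ have an absolutely continuous derivative on a compact interval, and let $E$ be a measurable subset of that interval. If $\alpha>0$ and $\phi''\ge2\alpha\mathbf 1_E$ almost everywhere, then $\int_E\phi\ge\alpha|E|^3/12$.
\end{lemma}
\begin{IEEEproof}
Let $x_0$ minimize $\phi$, and let $e_+$ and $e_-$ be the measures of the parts of $E$ to its right and left. For $x>x_0$ put $m(x)=|E\cap[x_0,x]|$. Then $\phi'\ge2\alpha m\ge2\alpha mm'$, so $\phi\ge\alpha m^2$. The right part of $E$ therefore contributes at least $\alpha\int m^2m'=\alpha e_+^3/3$. The left part is treated in the same way, and $e_+^3+e_-^3\ge|E|^3/4$.
\end{IEEEproof}

\begin{theorem}[Sharp constant]\label{thm:known}
Fix $P$ such that $z_1$ has a density and $\E|z_1|^3<\infty$. If $n\to\infty$ and $4^b/n\to\infty$, then
\begin{equation}\label{eq:known}
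D_P(n,b)=\left(\frac{\sqrt3\,\pi}{4}+o(1)\right)\frac{v\,n^2}{4^{b}} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:C} for the lower bound and Appendix \ref{app:D} for the upper bound.
\end{IEEEproof}

The right side of \eqref{eq:known} is asymptotically the sum over $k$ of the Panter--Dite distortions $(\sqrt3\pi/2)kv/M^2$ of Gaussian variables with variance $kv$ \cite{pd,gl}. The difficulty is that the accumulator controls the distribution of the variable $Y_k$ that it quantizes. It could round coarsely at some steps, so that $Y_k$ is concentrated on a sparse set and later steps become cheap. Theorem \ref{thm:known} shows that this brings no gain in the leading term. Some condition on $4^b/n$ is necessary, since the constant output $n\mu$ has MSE $vn$.

\section{Discussion}\label{sec:disc}
Table \ref{tab} compares the word lengths needed for an MSE of at most $1$ when $\mu\ne0$. According to \eqref{eq:fc}, a nonzero mean costs about $\frac12\log_2n$ additional bits. The unavoidable cost of not knowing the distribution is only $\log_2\log_2n+\mathcal O(1)$ bits.

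\begin{table}[h]
\centering
\caption{Word Length for an MSE of at Most One}\label{tab}
\begin{tabular}{lll}
\toprule
Accumulator & Bits, up to $\mathcal O(1)$ & Basis\\ \midrule
Floating point, left to right & $\frac32\log_2n$ & Model prediction \eqref{eq:fc}\\
Optimal, unknown distribution in $\mathcal P$ & $\log_2n+\log_2\log_2n$ & Corollary \ref{cor:word}\\
Optimal, known distribution & $\log_2n$ & Theorem \ref{thm:known}\\
\bottomrule
\end{tabular}
\end{table}

For $\mu=0$, the leading terms of \eqref{eq:fc} and \eqref{eq:known} agree when
\[
b=\log_2(1/u)+\tfrac12\log_2(3\sqrt3\pi)\approx\log_2(1/u)+2.01 .
\]
At the level of these leading terms, the accuracy that \eqref{eq:fc} predicts for $\mathtt{fp32}$ needs about $26$ bits in any format, and that for $\mathtt{fp16}$ needs about $13$. Only part of the exponent field can be saved.

The results have three limitations. First, Model \ref{model} does not charge for the loop index, for random numbers, or for work within a step. This strengthens the lower bounds, but the constructions use these resources. Second, we have not optimized the constant $C$ in \eqref{eq:main}, and we do not claim a gain at practical dimensions. Third, the lower bounds concern continuously distributed inputs. Inputs on a sufficiently coarse finite grid can be accumulated exactly.

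\section{Conclusions}\label{sec:con}
We have determined how far the statistical error formula for inner products can be improved in one pass with $b$ bits of state. For unknown distributions in $\mathcal P$ and $(1/2+\varepsilon)\log_2n\le b\le n$, the cubic term can be reduced to order $n^24^{-b}\,b\ln(1+n/b)$ and no further. For known products with a density and a finite third moment, the quadratic order is optimal when $4^b/n\to\infty$, and its best constant is $\sqrt3\pi/4$.

\appendices
\section{Proof of the Upper Bound in Theorem \ref{thm:minimax}}\label{app:A}
The hypothesis $M\ge n^{1/2+\varepsilon}$, with $\varepsilon\le1/2$, gives
\begin{equation}\label{eq:room}
n/M^2\le M^{-2\varepsilon}.
\end{equation}
Let $K$ be a large absolute constant, to be fixed in Step 4. Since $b\to\infty$ with $n$, \eqref{eq:room} allows us to assume that $M^2\ge320K^2nb$.

\textbf{Step 1: Schedule.} For $i\ge0$ define a modulus, a window length and a grid spacing by
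\[
\Pi_i=2^{-i}Kn,\qquad L_i=4^ib,\qquad h_i=4\Pi_i/M .
\]
Let $I$ be the largest $i\ge1$ with $5L_i\le n$, or $I=0$ if there is none. Put $t_0=n$ and $t_{I+1}=0$. For $1\le i\le I$, let $t_i$ be the largest multiple of $2L_i$ not exceeding $n-2L_i$. Phase $i$ consists of the steps $t_{i+1}<k\le t_i$, so the phases occur in the order $I,I-1,\dots,0$. For $1\le i\le I$,
\[
t_i>n-4L_i\ge n/5,\qquad t_i-L_i>n-5L_i\ge t_{i+1}.
\]
We call the last $L_i$ steps of such a phase its \emph{window}. Every phase $i\ge0$ has at most $20L_i$ steps. Also $I\le b$ and $I+1\le C\ln(1+n/b)$.

Let $J$ be the least $i\ge0$ with $h_i\le1$. Phases $i\ge J$ are called \emph{running}, and phases $i<J$ are called \emph{frozen}. If $J\ge1$, then $\Pi_{J-1}>M/4$, so
\begin{equation}\label{eq:LJ}
L_J<64K^2n^2b/M^2\le n/5 ,
\end{equation}
and hence $J\le I$. In this case choose $H$, equal to $Kn$ times an integer power of two, with
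\[
20K^2nb/M\le H<40K^2nb/M .
\]
Then $H<M/8$. Thus, for $i<J$, the ratio $\Pi_i/H$ is a power of two and is at least $4$.

\textbf{Step 2: An ideal computation.} At step $k$, stochastic rounding to the grid $h\mathbb Z$ is the map $y\mapsto h\lfloor y/h+\omega_k\rfloor$, where the $\omega_k$ are independent and uniform on $[0,1)$. Its error has conditional mean zero, magnitude at most $h$, and conditional variance at most $h^2/4$. The map commutes with translations by multiples of $h$.

Let $r_0=0$. In a running phase $i$, let $r_k$ be the stochastic rounding of $r_{k-1}+z_k$ to $h_i\mathbb Z$. If $J=0$, put $r^*=r_n$. Otherwise let $r^*$ be $r_{t_J}$ rounded down to a multiple of $H$. The ideal output is $s^*=nr^*/t_J$.

For $1\le i\le I$, put $\tau_i=\min(t_i,t_J)$ and
\[
Q_i=2\Pi_iL_i/\tau_i\ge2K\sqrt{bL_i},
\]
and define $R_i$ and $B_i$ as follows.
\begin{itemize}
\item In a running phase, $R_i=r_{t_i}$ and $B_i=r_{t_i}-r_i'$. Here the \emph{marker} $r_i'$ is the multiple of $Q_i/4$ nearest to $r_{t_i-L_i}$, with ties rounded upward.
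\item In a frozen phase, $R_i=r^*$. The number $B_i$ is the recursive sum of the products in the window, started at zero and stochastically rounded at every step to the grid of spacing $Q_i/\lceil Q_i\rceil\le1$.
\end{itemize}
Let $\mathcal G$ be the event that $|r^*|<\Pi_0/2$ and
\begin{equation}\label{eq:good}
|B_i-L_iR_i/\tau_i|<Q_i/4\qquad(1\le i\le I).
\end{equation}

\textbf{Step 3: Implementation with $M$ states.} In a running phase $i$, the accumulator stores $r_k\bmod\Pi_i$, which has $M/4$ possible values. If $i\ge1$, then from time $t_i-L_i$ it also stores $r_i'\bmod Q_i$, which has four values. The ratio $\Pi_i/Q_i=t_i/(2L_i)$ is an integer. Hence the stored residue determines $r_i'\bmod Q_i$ at time $t_i-L_i$, and the state determines $B_i\bmod Q_i$ at time $t_i$.

In a frozen phase $i\ge1$, the accumulator stores $r^*\bmod\Pi_i$ and the current window sum modulo $Q_i$. The number of states is
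\[
\frac{\Pi_i}{H}\lceil Q_i\rceil\le\frac{2\Pi_iQ_i}{H}=\frac{4K^2n^2b}{t_JH}\le\frac{20K^2nb}{H}\le M .
\]
If phase $0$ is frozen, it stores only $r^*\bmod\Pi_0$, which needs $\Pi_0/H\le M$ states.

In the first step of phase $i-1$, before processing the new product, the accumulator applies the rule of Lemma \ref{lem:lift} to obtain $R_i\bmod\Pi_{i-1}$, breaking ties arbitrarily. If $i=J$, it then rounds down to a multiple of $H$. At the end, it outputs $n/t_J$ times the representative of its residue in $[-\Pi_0/2,\Pi_0/2)$.

On $\mathcal G$, induction over the steps shows that all stored residues are those of the ideal computation, so $\hat s=s^*$. Outside $\mathcal G$ the residues may be wrong, but they lie on the same grids, and $|\hat s|\le5Kn/2$.

\textbf{Step 4: Probability of failure.} The difference in \eqref{eq:good} is a sum of five terms. The first comes from rounding the marker, or from replacing $r_{t_J}$ by $r^*$. Its magnitude is at most $Q_i/8$ in both cases, because $L_iH/\tau_i=Q_iH/(2\Pi_i)\le Q_i/8$ in a frozen phase. The second is the sum of the $L_i$ stochastic rounding errors in the window. The remaining three are
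\[
S_{t_i}-S_{t_i-L_i}-L_i\mu,\qquad-\frac{L_i}{\tau_i}(S_{\tau_i}-\tau_i\mu),\qquad-\frac{L_i}{\tau_i}(r_{\tau_i}-S_{\tau_i}).
\]
All stochastic rounding errors are bounded by $1$, and $\tau_i\ge n/5\ge L_i\ge b$. By Lemma \ref{lem:conc}, each of the last four terms has magnitude at least $Q_i/32\ge K\sqrt{bL_i}/16$ with probability at most $2e^{-cKb}$, where $c$ does not depend on $K$.

Moreover, $|r^*-S_{t_J}|\le n+\Pi_0/4$ and $|\mu|\le4\ln2$. For large $K$, Lemma \ref{lem:conc} therefore gives $\Prob(|r^*|\ge\Pi_0/2)\le2e^{-cKn}\le2e^{-cKb}$. We fix $K$ so large that
\[
\Prob(\mathcal G^c)\le(8b+2)e^{-cKb}\le M^{-4}.
\]
Since $\E s^4\le Cn^4$, the Cauchy--Schwarz inequality gives $\E(\Delta s^2\mathbf 1_{\mathcal G^c})\le Cn^2/M^2\le CT$.

\textbf{Step 5: Error of the ideal computation.} We have $n/t_J\le5$ and
\[
s^*-s=\frac n{t_J}(r_{t_J}-S_{t_J})+\frac n{t_J}(r^*-r_{t_J})+\left(\frac n{t_J}S_{t_J}-S_n\right).
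\]
The rounding errors are orthogonal, so
\[
\E(r_{t_J}-S_{t_J})^2\le\sum_{i=J}^I5L_ih_i^2\le80K^2(I+1)\frac{bn^2}{M^2}\le CT .
\]
The other two terms vanish if $J=0$. If $J\ge1$, then $M<4Kn$, so $b\le C\ln(1+n/b)$ and $(r^*-r_{t_J})^2\le H^2\le CT$. The last term has mean zero and variance $vn(n-t_J)/t_J\le20vL_J$. This is at most $CT$ by \eqref{eq:LJ}, since $v$ is bounded on $\mathcal P$. Hence $\E(\Delta s^2)\le CT$ for all $P\in\mathcal P$.

\section{Proof of the Lower Bound in Theorem \ref{thm:minimax}}\label{app:B}
Let $N=\lfloor\sqrt n/5\rfloor$. An index $l$ refers to the $l$th distribution in \eqref{eq:prior}, and a bar denotes the average over $1\le l\le N$. We can fix $\omega$ without increasing the average MSE $\bar D$, so we assume that the accumulator is deterministic. Lemma \ref{lem:acc}, applied for each $l$, gives $\bar D\ge\sum_k\bar q_k$. We may assume that $\bar D\le T$. By \eqref{eq:room}, $T\ln(en)/n\le Cb^3M^{-2\varepsilon}$, so for large $n$,
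\begin{equation}\label{eq:small}
40\,T\ln(en)\le nM^{-\varepsilon}.
\end{equation}

\textbf{Step 1: At most times, $Y_k$ is nearly Gaussian.} Fix $l$, and let $\delta_k(l)$ be the total variation distance between the laws of $Y_k$ and $S_k$. We use Lindeberg's replacement method. For $i\le k$ put $\xi_i=S_k-S_i$. Then
\[
Y_1+\xi_1=S_k,\qquad Z_i+\xi_i=Y_{i+1}+\xi_{i+1}\quad(i<k),\qquad Y_k+\xi_k=Y_k .
\]
For $i<k$, the variable $\xi_i$ is Gaussian with variance $k-i$ and is independent of $(Y_i,Z_i)$. For any Borel set $A$, the function $\varphi(y)=\Prob_l(y+\xi_i\in A)$ thus satisfies $|\varphi''|\le2/(k-i)$. Taylor's formula and $\E_l(Y_i-Z_i\mid a_i)=0$ give
\[
|\E_l\varphi(Y_i)-\E_l\varphi(Z_i)|\le q_i(l)/(k-i).
\]
Summing over $i<k$ bounds $\delta_k(l)$, and it follows that $\sum_k\bar\delta_k\le\bar D\ln(en)$. Call $k$ \emph{regular} if $\bar\delta_k\le1/40$. By \eqref{eq:small}, the number $R$ of irregular times satisfies $R\le nM^{-\varepsilon}$.

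\textbf{Step 2: Nearby means use almost disjoint sets of states.} Fix $k$ with $n/2\le k\le n$, and put
\[
j=n-k,\qquad\theta=\sqrt{\varepsilon b/(b+j)}\le1 .
\]
Divide the indices $l$ into at most $2/\theta$ groups, within each of which the means differ by at most $\theta$. The intervals $\mathcal I_l=[k\mu_l-\sqrt k,\,k\mu_l+\sqrt k]$ are separated by gaps of length at least $\sqrt k$. For a state $a$, define
\[
w_l(a)=\Prob_l(a_k=a,\ S_k\in\mathcal I_l),\qquad
e_l(a)=\E_l\left(\Delta s^2\,\mathbf 1\{a_k=a,\ S_k\in\mathcal I_l\}\right).
\]
Note that $\sum_aw_l(a)>0.68$.

On the event $a_k=a$, we have $\Delta s=\Phi_a-S_k$, where $\Phi_a$ is a function of $x_{k+1},\dots,x_n$ that does not depend on $l$. By independence,
\[
e_l(a)\ge\frac k4\,w_l(a)\,\Prob_l\left(\operatorname{dist}(\Phi_a,\mathcal I_l)\ge\sqrt k/2\right).
\]
Let $l\ne l'$ belong to one group, and let $p$ and $p'$ be the corresponding densities of $(x_{k+1},\dots,x_n)$. The events in the last display for $l$ and $l'$ cover the sample space. By Le Cam's inequality, their probabilities therefore sum to at least
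\[
\int\min(p,p')\ge\frac12\left(\int\sqrt{pp'}\right)^2=\frac12e^{-j(\mu_l-\mu_{l'})^2/4}\ge\frac12M^{-\varepsilon/2}.
\]
For $j=0$ the same bound is immediate. Consequently,
\begin{equation}\label{eq:collide}
\min\left(w_l(a),w_{l'}(a)\right)\le\frac{8M^{\varepsilon/2}}k\left(e_l(a)+e_{l'}(a)\right).
\end{equation}

For each group and each state $a$, order the indices by decreasing $w_l(a)$, and assign $a$ to the first index. Let $A_l$ be the set of states assigned to $l$, and put $\eta_l=\sum_{a\notin A_l}w_l(a)$. Apply \eqref{eq:collide} to consecutive indices in each ordering, and sum over states and groups. Every $e_l(a)$ occurs at most twice, so for large $n$, \eqref{eq:small} gives
\[
\bar\eta\le16M^{\varepsilon/2}\bar D/k\le1/40 .
\]
Each group distributes $M$ states, so the average of $|A_l|$ is at most $2M/(\theta N)$.

\textbf{Step 3: The cost of a regular step.} Suppose in addition that $k$ is regular. By Markov's inequality, at least a quarter of the indices satisfy
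\[
\delta_k(l)\le0.1,\qquad\eta_l\le0.1,\qquad|A_l|\le8M/(\theta N).
\]
For such an index, $\Prob_l(a_k\in A_l)\ge0.58$. Let $d=\sqrt k/(4|A_l|)$, and consider the points within distance $d$ of the values that $Z_k$ takes on $A_l$. They form a set of length at most $\sqrt k/2$. The Gaussian variable $S_k$ lies in this set with probability less than $0.2$, so $Y_k$ lies in it with probability less than $0.3$. Hence $q_k(l)\ge0.28\,d^2$. Averaging over $l$ gives
\[
\bar q_k\ge c\,\frac{k\theta^2N^2}{M^2}\ge c\,\varepsilon\,\frac{n^2}{M^2}\cdot\frac b{b+j}.
\]

\textbf{Step 4: Summation.} The last bound decreases in $j$, and at most $R$ times are irregular. Therefore
\[
\bar D\ge c\,\varepsilon\,\frac{n^2}{M^2}\sum_{j=R}^{\lfloor n/2\rfloor}\frac b{b+j}
\ge c\,\varepsilon\,\frac{n^2}{M^2}\,b\ln\frac{b+n/2}{b+R}.
\]
If $R=0$, the logarithm is at least $\frac12\ln(1+n/b)$. If $R\ge1$, then $R\le nM^{-\varepsilon}$ implies both $b\le\varepsilon^{-1}\log_2n$ and $R\le n^{1-\varepsilon/2}$. For large $n$, the logarithm is then at least $(\varepsilon/3)\ln(1+n)$. In both cases $\bar D\ge c_\varepsilon T$.

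\section{Proof of the Lower Bound in Theorem \ref{thm:known}}\label{app:C}
Replace $z_k$ by $(z_k-\mu)/\sqrt v$, and let $f$ be its density. Fix $\omega$ without increasing the MSE $D$. It suffices to consider a sequence of accumulators along which $M^2D/n^2$ has a finite limit. Along it, $D=o(n)$.

Let $g(t,\cdot)$ be the $\mathcal N(0,t)$ density. For functions $p_0,\dots,p_{n-1}$ on $\mathbb R$, define the rescaling
\[
[p](t,x)=\sqrt n\,p_{\lfloor nt\rfloor}(\sqrt n\,x),\qquad(t,x)\in(0,1)\times\mathbb R .
\]
Then $\|[p]\|_1=n^{-1}\sum_k\|p_k\|_1$ and $\|[p]\|_2^2=n^{-1/2}\sum_k\|p_k\|_2^2$. Also $\|g\|_1=1$ and $\|g\|_2^2=1/\sqrt\pi$.

\textbf{Step 1: A monotone envelope.} We describe a centered variable $X$ by its potential $\E|X-x|$, as in \cite{cw}. The potential is at least $|x|$, and $\int(\E|X-x|-|x|)\,dx=\E X^2$. Put
\[
U_k(x)=\E|Z_k-x|,\qquad W_k=\max_{0\le j\le k}U_j,\qquad V_k(x)=\E|S_k-x| .
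\]
The function $U_k$ is convex and piecewise linear, with at most $M$ corners, and it equals $|x|$ for large $|x|$. Hence $W_k$ is the potential of a finitely supported centered law $\lambda_k=W_k''/2$.

Lemma \ref{lem:acc} and Jensen's inequality give $U_k\le U_{k-1}*f$. Jensen's inequality also gives $W_{k-1}\le W_{k-1}*f$. Thus
\[
\ell_k:=W_{k-1}*f-W_k\ge0,\qquad W_k\le V_k .
\]
For $m\ge1$, the function $\kappa_m=(V_m-V_0)/m$ is a probability density, and
\begin{equation}\label{eq:incr}
0\le W_{k+m}-W_k\le W_k*f^{*m}-W_k=m\,\lambda_k*\kappa_m .
\end{equation}
In particular, $\int\ell_k=1-\int(W_k-W_{k-1})$. Summing and using Lemma \ref{lem:acc}, we obtain
\begin{equation}\label{eq:loss}
\int(V_k-W_k)=\sum_{j\le k}\int\ell_j\le\int(V_n-W_n)\le\int(V_n-U_n)=n-\E Z_n^2\le D .
\end{equation}

\textbf{Step 2: An energy estimate.} Choose integers $N\to\infty$ with $N(1+D)=o(n)$, and let $m=\lfloor\sqrt N\rfloor$. By the central limit theorem, uniform integrability and Scheff\'e's lemma, the densities
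\[
\sqrt m\,\kappa_m(\sqrt m\,x)=\E|S_m/\sqrt m-x|-|x|
\]
converge in $L^1$ to an even density. With $\check\kappa_m(x)=\kappa_m(-x)$, we therefore have $\|\kappa_m-\check\kappa_m\|_1\to0$.

Let $X,X'\sim\lambda_k$ and $\zeta\sim\kappa_m$ be independent, and put $\mathcal E_k=\E(|X+\zeta-X'|-|\zeta|)$. Jensen's inequality gives $\mathcal E_k\ge0$. Since $W_k\le V_n$,
\[
\mathcal E_k\le\int W_k\,d\lambda_k\le\int V_n\,d\lambda_k=\E W_k(S_n)\le\E V_n(S_n)=(2+o(1))\sqrt{n/\pi}.
\]
Changing first the law of $X'$ and then that of $X$ gives
\begin{equation}\label{eq:energy}
\mathcal E_{k+m}-\mathcal E_k=\int(W_{k+m}-W_k)\left(\lambda_k*\kappa_m+\lambda_{k+m}*\check\kappa_m\right).
\end{equation}
For $0\le k\le n-m$, put
\[
\rho_k=(W_{k+m}-W_k)/m,\qquad\psi_k=\min(\rho_k,\lambda_k*\check\kappa_m).
\]
Set $\psi_k=0$ for larger $k$, and let $r_k=(\psi_k+\psi_{k+m})/2$. By \eqref{eq:incr}, the right side of \eqref{eq:energy} is at least $m\int\psi_k(\psi_k+\psi_{k+m})$. The left sides sum to at most $m\max_k\mathcal E_k$. Hence
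\[
\sum_k\int r_k^2\le\frac12\sum_k\int\psi_k(\psi_k+\psi_{k+m})\le(1+o(1))\sqrt{n/\pi},
\]
which means that $\limsup\|[r]\|_2\le\|g\|_2$.

Next, \eqref{eq:incr} gives $\|\rho_k-\psi_k\|_1\le\|\kappa_m-\check\kappa_m\|_1=o(1)$. Fix $t\in(0,1)$ and put $K=\lfloor nt\rfloor$. Telescoping, with $\|W_{k+1}-W_k\|_1\le1$ and \eqref{eq:loss}, yields
\[
\Big\|\sum_{k<K}r_k-(V_K-V_0)\Big\|_1\le o(n)+\mathcal O(m)+D=o(n).
\]
Thus $\int_0^t[r](t',x)\,dt'$ differs by $o(1)$ in $L^1(dx)$ from $\E|S_K/\sqrt n-x|-|x|$. The latter converges in $L^1(dx)$ to
\[
\int|y-x|\,g(t,y)\,dy-|x|=\int_0^tg(t',x)\,dt' .
\]
As $[r]$ is bounded in $L^2$, it converges weakly to $g$. Together with the norm bound, this gives $[r]\to g$ strongly in $L^2$.

By \eqref{eq:incr} and $\kappa_m\le2\kappa_{2m}$, we have $0\le r_k\le\lambda_k*\kappa_{2m}$. Both $[\lambda*\kappa_{2m}]$ and $g$ have integral $1$, so dominated convergence gives
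\begin{equation}\label{eq:smooth}
\|[\lambda*\kappa_{2m}]-g\|_1\le2\,\|(g-[r])_+\|_1\to0 .
\end{equation}

\textbf{Step 3: Removal of the smoothing.} We claim that, for every fixed probability density $h$,
\begin{equation}\label{eq:local}
[\lambda*h]\to g\quad\text{in }L^1 .
\end{equation}
Since $m=o(N)$, Lemma \ref{lem:prok} gives $\|f^{*N}*\kappa_{2m}-f^{*N}\|_1\to0$. Since $N=o(n)$, convolution with $f^{*N}*h$ is an approximate identity in the rescaled variable. Thus \eqref{eq:smooth} implies $[\lambda*f^{*N}*h]\to g$ in $L^1$.

For $k\le n-N$, put
\[
\Lambda_k=W_k*f^{*N}-W_{k+N}=\sum_{j=k+1}^{k+N}\ell_j*f^{*(k+N-j)} .
\]
Then $\Lambda_k''=2(\lambda_k*f^{*N}-\lambda_{k+N})$ in the sense of distributions, and $\sum_k\|\Lambda_k\|_1\le ND$ by \eqref{eq:loss}. For any smooth compactly supported $\chi$,
\[
\|\lambda_k*f^{*N}*h-\lambda_{k+N}*h\|_1\le2\|h-\chi\|_1+\tfrac12\|\chi''\|_1\|\Lambda_k\|_1 .
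\]
Since $ND=o(n)$ and $\chi$ can be arbitrarily close to $h$, the average of the left side over $k$ tends to zero. The time shift $N/n$ also tends to zero, and \eqref{eq:local} follows.

Let $d_k=W_{k+1}-W_k=\lambda_k*\kappa_1-\ell_{k+1}$. By \eqref{eq:loss} and \eqref{eq:local}, both $[d]$ and $[\lambda*f]$ tend to $g$ in $L^1$. Along a subsequence, both converge in $L^1(dx)$ for almost every $t$.

\textbf{Step 4: The cost of one step.} Fix such a $t$, and put $k=\lfloor nt\rfloor$. Choose disjoint compact intervals $\mathcal I_1,\dots,\mathcal I_J$ and numbers $0<\alpha_i<\min_{\mathcal I_i}g(t,\cdot)$. The sets
\[
E_i=\{x\in\mathcal I_i:\ [d](t,x)>0,\ [\lambda*f](t,x)\ge\alpha_i\}
\]
satisfy $|E_i|\to|\mathcal I_i|$.

The function $\phi=W_k*f-U_{k+1}$ is nonnegative, and $\phi''=2\lambda_k*f$ between the corners of $U_{k+1}$. Where $d_k>0$, we have $W_{k+1}=U_{k+1}$ and hence $\ell_{k+1}=\phi$. The corners cut the intervals $\sqrt n\,\mathcal I_i$ into at most $M+J$ pieces. Apply Lemma \ref{lem:curv} on each piece, with $\alpha=\alpha_i/\sqrt n$ and with $E$ the part of $\sqrt n\,E_i$ in that piece. H\"older's inequality then gives
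\[
\int\ell_{k+1}\ge\frac{n}{12(M+J)^2}\Big(\sum_i\alpha_i^{1/3}|E_i|\Big)^3 .
\]
Let $n\to\infty$, and then take the supremum over the intervals and the $\alpha_i$. We obtain
\[
\liminf\frac{M^2}n\int\ell_{\lfloor nt\rfloor+1}\ge\frac1{12}\left(\int g(t,x)^{1/3}dx\right)^3=\frac{\sqrt3\,\pi}2\,t .
\]
Finally, \eqref{eq:loss} and Fatou's lemma on $0<t<1$ give $\lim M^2D/n^2\ge\sqrt3\pi/4$.

\section{Proof of the Upper Bound in Theorem \ref{thm:known}}\label{app:D}
Normalize $z_k$ as in Appendix \ref{app:C}. Constants may now depend on $P$. Recursively, choose a set of at most $M$ points that minimizes the mean square distance from $Y_k$, and let $a_k$ be the index of the point nearest to $Y_k$. Output $Z_n$. By Lemma \ref{lem:acc}, the MSE is $\sum_kq_k$, and $q_k$ is at most the distortion of any $M$-point quantizer of $Y_k$.

Jensen's inequality and the Marcinkiewicz--Zygmund inequality give $\E|Y_k|^3\le\E|S_k|^3\le Ck^{3/2}$. Lemma \ref{lem:pierce} then gives
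\begin{equation}\label{eq:dom}
q_k\le Ck/M^2,\qquad\E(S_k-Y_k)^2=\sum_{j<k}q_j\le Ck^2/M^2 .
\end{equation}
Fix $t\in(0,1)$ and put $k=\lceil nt\rceil$. Since $M^2/n\to\infty$, the variable $X=Y_k/\sqrt k$ converges in law to $\mathcal N(0,1)$, and its third absolute moment is bounded.

We now use a standard high-resolution quantizer; see \cite{gl}. Fix $0<\eta<1/2$ and $A>0$. Divide $[-A,A)$ into intervals of length $\delta$, with standard Gaussian probabilities $p_i$, and put $w_i=p_i^{1/3}/\sum_jp_j^{1/3}$. Cover the $i$th interval by a uniformly shifted grid of spacing
\[
h_i=\frac{\delta}{(1-2\eta)w_iM}.
\]
This uses at most $(1-2\eta)w_iM+3$ points. Averaged over the shift, the squared distance from any point of the interval to the grid is $h_i^2/12$. Hence some choice of shifts gives, on $[-A,A)$, a distortion of at most
\[
\sum_i\frac{(p_i+o(1))h_i^2}{12}=\frac{\delta^2\big(\sum_ip_i^{1/3}\big)^3+o(1)}{12(1-2\eta)^2M^2}.
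\]
Apply Lemma \ref{lem:pierce} with $p=5/2$ to $X\mathbf 1\{|X|\ge A\}$. It shows that $\lfloor\eta M\rfloor$ further points cover the tails with distortion at most $CA^{-2/5}(\eta M)^{-2}$. For large $M$, at most $M$ points have been used in total.

Letting $n\to\infty$, $\delta\to0$, $A\to\infty$ and $\eta\to0$, in this order, gives
\[
\limsup M^2q_{\lceil nt\rceil}/n\le(\sqrt3\pi/2)\,t .
\]
By \eqref{eq:dom}, the reverse Fatou lemma applies on $0<t<1$. Therefore $\limsup M^2n^{-2}\sum_kq_k\le\sqrt3\pi/4$, which completes the proof.

\end{document}
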